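# Beyond Row Sums: Optimal Summaries for LayerNorm Continuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Zonotopic Attention stores $h$ feature rows of width $D$. It motivates this state by showing that signed and magnitude sums cannot support a later LayerNorm. We determine how large an arbitrary summary must be. For repeated LayerNorm with positive epsilon, the smallest continuous summary that determines the magnitude readout and updates exactly has $h(D-1)+\min\{h,D\}$ coordinates. We then allow error $\delta$ in the normalized readout and require one summary to serve every stack of $s$ affine–LayerNorm layers. For binary states, large $D$, $s\le D$, and $\delta$ between $D^{-1/2}$ and a small constant, the optimal size is $\Theta(D\min\{h,V_s/\delta^2\})$ bits. Here $V_1=D$, while $V_s=s^2D^2$ for $s\ge2$. Thus retaining rows is optimal up to a constant, and for large $h$ a second normalization multiplies the cost by order $D$. From logarithmic depth onward, the lower bound persists when all layers after the first have bounded weights. Finally, for unrestricted weights and $h,D\to\infty$ with $h=o(V_s)$, continuous summaries with $\alpha hD$ coordinates have minimax error tending to $(1-\alpha)/2$. Discarding rows attains this limit.

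## 1 Introduction

How much of a multirow state must be kept if its rows will be normalized again? Matrix Zonotopic Attention (MZAttn; Anonymous, 2027) processes generator rows separately and finally reads their interval-hull half-width (IHW), the coordinatewise sum of their magnitudes. Theorem 4.7 of that paper exhibits two states with equal signed and magnitude sums whose IHWs differ after LayerNorm. This rules out one summary with $2D$ coordinates. It leaves open whether a better summary of similar size exists.

We first answer the question for the same continuation, LayerNorm with unit gains and zero biases. Suppose that epsilon is positive and $h\le D$. Then a continuous summary that determines IHW and can be updated exactly cannot save even one coordinate. At zero epsilon, however, $2D$ coordinates suffice for nonconstant rows. Exact reduction is therefore a fragile measure of the value of a state.

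Our main results concern a robust version. The summary is formed first. It must then approximate the IHW after any stack of $s$ affine maps, each followed by LayerNorm. Some freedom in the continuation is necessary, since for one known stack of known depth the summary could simply store the answer.

At fixed accuracy, $O(D)$ retained rows serve all one-layer continuations, however ill-conditioned their weights. For $s\ge2$ layers, $O(s^2D^2)$ rows suffice. For binary states, small error, large width and $s\le D$, no encoding improves on these row selections by more than a constant factor. Once $h$ is large, the summary therefore grows from order $D^2$ bits to order $D^3$ bits at the second normalization, and quadratically with depth afterwards.

Learned summaries are usually continuous vectors. For these we obtain the asymptotically exact error curve, with unrestricted weights, when the number of rows is small relative to the thresholds above. A summary that keeps a fraction of the rows and ignores the rest is asymptotically optimal.

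All results are worst-case statements about affine–LayerNorm continuations with an IHW readout. They do not describe the states produced by training.

## 2 Related Work

**Reduction of structured states.** The closest results are Theorem 4.7 and Proposition D.3 of Anonymous (2027). They treat a specified pair of sums, and linear reductions under a coordinatewise nonlinearity. Their exact-update criterion comes from lumping (Ovchinnikov et al., 2021). We optimize over nonlinear summaries and allow error. Our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths (DeVore et al., 1989). He & Yu (2026) study such widths for softmax attention states, and Liberty et al. (2026) give attention coresets and bit lower bounds. In those works the later computation is softmax attention.

**Row selection and sketching.** Without normalization, preserving IHW under all linear maps amounts to approximating a zonotope. At fixed relative error, $O(D\log D)$ weighted generators suffice (Talagrand, 1990), and Reis & Rothvoss (2026) remove the logarithm. These results do not cover LayerNorm, which rescales each row by a factor depending on the query.

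Liberty et al. (2016) show that row sampling is essentially optimal for itemset frequencies. We adapt their division of rows into addresses and payloads, together with Hadamard queries as in Dwork & Yekhanin (2008). Conjunctions are limits of one-layer queries, so the $s=1$ case of our bit lower bound is essentially theirs. Our additions to the bit problem are the matching upper bound at $s=1$ and the bounds for $s\ge2$.

**Capacity of normalization networks.** Ni et al. (2024) prove that width-three networks with $s$ LayerNorms have VC dimension at least $s+2$. We need order $s^2D^2$ points shattered at a constant margin, with bounded weights after the first layer. Our construction adapts the lookup and bit-extraction method of Koiran & Sontag (1997) and Bartlett et al. (1998). The upper bounds use sign counting (Warren, 1968; Goldberg & Jerrum, 1995), Cauchy projections (Indyk, 2006) and Gaussian norm sketches (Johnson & Lindenstrauss, 1984).

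## 3 Summaries and Continuations

### 3.1 States and queries

A state $G\in\mathbb R^{h\times D}$ has rows $g_1,\dots,g_h$, where $D\ge2$. Write

$$H(G)=\sum_i|g_i|,\qquad P=I-\mathbf 1\mathbf 1^\top/D,\qquad N_\epsilon(x)=\frac{Px}{\sqrt{\|Px\|^2/D+\epsilon}}.$$

Unless stated otherwise, $\epsilon>0$ is arbitrary and fixed. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *continuation of depth $s$* is a rowwise map

$$F=N_\epsilon\circ L_s\circ\cdots\circ N_\epsilon\circ L_1,\qquad L_t(x)=W_tx+\beta_t,\quad W_t\in\mathbb R^{D\times D}.$$

Learned gains and biases of intermediate LayerNorms can be absorbed into the next affine map. The continuation is *$\kappa$-bounded* if

$$\|W_t\|\le\kappa\sqrt\epsilon,\qquad \|\beta_t\|\le\kappa\sqrt{D\epsilon}\qquad(2\le t\le s).$$

The first affine map is always unrestricted, and $\kappa=\infty$ imposes no restriction. At $\epsilon=10^{-5}$, weights of norm one correspond to $\kappa\approx316$.

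A *query* combines a continuation with a vector $v\ge0$, $\|v\|\le1$:

$$f(g)=\frac{v^\top|F(g)|}{\sqrt D},\qquad f(G)=\frac1h\sum_if(g_i)=\frac{v^\top H(F(G))}{h\sqrt D}\in[0,1].$$

Let $\mathcal F_{s,\kappa}$ be the class of queries from $\kappa$-bounded continuations of depth $s$.

### 3.2 Size and error of a summary

A summary $R$ has *error at most $\delta$* if some decoder $\Psi$ satisfies $|\Psi(R(G),f)-f(G)|\le\delta$ for all states and queries under consideration. The decoder is unrestricted. An empty summary has error at most $1/2$.

Let $\operatorname{bits}_{s,\kappa}(h,D,\delta)$ be the least length of a bit-string summary of $G\in\{0,1\}^{h\times D}$ with error at most $\delta$ on $\mathcal F_{s,\kappa}$. Let $\operatorname{err}_s(h,D,M)$ be the infimum of the errors on $\mathcal F_{s,\infty}$ of continuous summaries $\mathbb R^{h\times D}\to\mathbb R^M$. Put

$$V_1=D,\qquad V_s=s^2D^2\quad(s\ge2).$$

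### 3.3 Normalized coordinates and the analyzed interface

Let $d=D-1$, and let the columns of $U\in\mathbb R^{D\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. The output of layer $t$ is $\sqrt D\,Uz_t$, where

$$z_t=\nu(y_t),\qquad \nu(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad y_{t+1}=A_{t+1}z_t+b_{t+1}.\tag{1}$$

Here $y_1$ is an arbitrary affine function of the row. For $t\ge2$, $A_t=U^\top W_tU/\sqrt\epsilon$ and $b_t=U^\top\beta_t/\sqrt{D\epsilon}$. Thus $\kappa$-bounded continuations give exactly the recursions with $\|A_t\|,\|b_t\|\le\kappa$. An equivalent form is

$$w_0=1,\quad u_1=y_1,\quad w_t^2=w_{t-1}^2+\|u_t\|^2,\quad u_{t+1}=A_{t+1}u_t+b_{t+1}w_t,\tag{2}$$

with $w_t>0$, $y_t=u_t/w_{t-1}$ and $z_t=u_t/w_t$. If $z_s=oe_1$, the choice $v=|Ue_1|$ gives $f=|o|$. All our constructions use this $v$.

On a one-token set with the injected actions switched off, an MZAttn attention sublayer applies a common affine map and LayerNorm to the generator rows. Our lower bounds apply to any query family containing the corresponding stacks. The upper bounds do not cover general feed-forward sublayers.

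## 4 Theoretical Analysis

### 4.1 Exact continuation leaves almost nothing to compress

Let $F$ apply $N_\epsilon$ to every row. Call $R$ *closed* if both $H(G)$ and $R(F(G))$ are functions of $R(G)$.

**Theorem 4.1 (Exact summary dimension).** For $\epsilon>0$, the least $M$ admitting a continuous closed summary $R:\mathbb R^{h\times D}\to\mathbb R^M$ is

$$M=h(D-1)+\min\{h,D\}.$$

For $\epsilon=0$, on states with nonconstant rows, $2D$ coordinates suffice.

*Proof idea.* A closed summary determines the IHW after every number of normalizations. Rows with different variances contribute linearly independent sequences, so they can be separated. At zero epsilon, normalization is idempotent and this information disappears. Appendix A gives the proof.

### 4.2 A second normalization changes the cost of a summary

**Theorem 4.2 (Optimal bit budget).** There are absolute constants $D_0,\delta_0>0$ such that, for $D\ge D_0$, $1\le s\le D$, $h\ge1$ and $D^{-1/2}\le\delta\le\delta_0$,

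$$cD\min\{h,V_s/\delta^2\}\le\operatorname{bits}_{s,\infty}(h,D,\delta)\le CD\min\{h,V_s/\delta^2\}.$$

The same bounds hold for $\operatorname{bits}_{s,\kappa}$ if $\kappa\ge40$ and $\kappa^{s-1}\ge D^8$.

Row selection attains the upper bound. More generally, for all $D\ge2$, $s\ge1$ and $0<\delta<1$, every real state has a multiset of at most $CV_s/\delta^2$ of its rows whose averages are within $\delta$ of $f(G)$ for all $f\in\mathcal F_{s,\infty}$.

*Why one layer is different.* One layer already has order $D^2$ parameters. Its query value, however, is a ratio of two norms. A Cauchy projection and a Gaussian projection express this ratio as a Lipschitz function of the probability that one affine form exceeds another in magnitude. Such comparisons have only $O(D)$ parameters.

A second layer can amplify small changes in the first denominator. This exposes the individual entries of a quadratic form. A deep stack holds order $s$ quadratic forms and extracts order $s$ bits from each entry. It can then select any subset of order $s^2D^2$ addresses, and each addressed row carries order $D$ further bits.

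The next result quantifies the amplification needed for the first of these effects.

**Theorem 4.3 (Bounded amplification).** In the ranges of Theorem 4.2, let $2\le\kappa<\infty$ and $\Lambda=\kappa^{s-1}$. Then

$$cD\min\Big\{h,\frac{D\min\{\Lambda^2,D\}}{\delta^2}\Big\}\le\operatorname{bits}_{s,\kappa}(h,D,\delta)\le CD\min\Big\{h,\frac{sD\Lambda^2}{\delta^4}\Big\}.$$

For fixed $s\ge2$, fixed $\delta\le\delta_0$ and $h\ge D^2$, the two theorems give $\Theta(D^2\min\{\Lambda^2,D\})$ bits. The passage from $D^2$ to $D^3$ is thus complete at amplification of order $\sqrt D$. Appendices B and C prove both theorems.

### 4.3 Continuous summaries do no better than discarding rows

**Theorem 4.4 (Continuous error curve).** Let $a=h$ if $s=1$, and $a=\lceil C(1+\sqrt h/s)\rceil$ if $s\ge2$, for a suitable absolute constant $C$. If $a<D$ and $0\le M\le hD$, then

$$\frac12\Big(1-\frac{M}{h(D-a)}\Big)\le\operatorname{err}_s(h,D,M)\le\frac12\Big(1-\frac{\lfloor M/D\rfloor}{h}\Big).$$

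In particular, if $h,D\to\infty$, $h=o(V_s)$ and $M/(hD)\to\alpha$, the minimax error tends to $(1-\alpha)/2$.

*Proof idea.* Reserve $a$ coordinates of each row as an address. Any continuous summary identifies two states whose remaining entries are opposite, with at most $M$ of these entries equal to zero. A single continuation then sends every differing row toward query value one in the first state and zero in the second. Appendix D supplies the construction.

## 5 Discussion and Limitations

The failure of signed and magnitude sums extends to every sufficiently small summary. In the ranges above, a summary that must support arbitrary later normalization can do little better than retain rows. The number of rows worth retaining depends on the later computation: one normalization makes it linear in width, and two make it quadratic.

The hard states and weights are constructed, and may be far from those that occur in training. The bounded-weight lower bounds still use an unrestricted first affine map. Constants are not optimized. Theorem 4.3 leaves a gap of order $s/\delta^2$ when $\Lambda^2\le D$. Our row selection need not depend continuously on the state, so we do not determine the continuous error curve for $h$ much larger than $V_s$.

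## Supplementary Material: Overview

Appendix A proves Theorem 4.1. Appendix B proves the upper bounds of Theorems 4.2 and 4.3, and Appendix C proves their lower bounds. Appendix D proves Theorem 4.4.

## A Exact Summaries

*Proof of Theorem 4.1.* **Step 1: upper bounds.** The identity is closed and has $hD$ coordinates. The summary $(U^\top g_1,\dots,U^\top g_h,H(G))$ is also closed, because the centered rows determine $F(G)$. It has $h(D-1)+D$ coordinates. At zero epsilon $F\circ F=F$, so $(H,H\circ F)$ is closed.

**Step 2: what a closed summary determines.** Let $\epsilon>0$, $q_i=\|Pg_i\|^2/D$ and $S_t=\sum_{j=0}^{t-1}\epsilon^j$. Induction gives $N_\epsilon^{\circ t}(g_i)=Pg_i/\sqrt{S_tq_i+\epsilon^t}$, as in equation E.1 of Anonymous (2027). A closed summary determines $H(F^{\circ t}(G))$ for every $t\ge0$. It therefore determines the values of

$$\Phi_G(r)=\sum_i\frac{|Pg_i|}{\sqrt{q_i+r}}$$

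at $r_t=\epsilon^t/S_t$ for $t\ge1$. Since $1/r_t=\sum_{j=1}^t\epsilon^{-j}$, these points are distinct and converge in $[0,\infty)$. Among states with positive row variances, they determine $\Phi_G$ by analyticity.

The functions $(q+r)^{-1/2}$ for distinct $q>0$ are linearly independent. Indeed, a nontrivial combination diverges as $r$ decreases to its rightmost singularity. If the $q_i$ are positive and distinct, $\Phi_G$ thus determines the unordered pairs $(q_i,|Pg_i|)$.

**Step 3: local injectivity.** Put $k=\min\{h,D\}$. Choose a state with distinct positive variances, no zero entry in any $g_i$ or $Pg_i$, and linearly independent sign vectors $\operatorname{sign}g_1,\dots,\operatorname{sign}g_k$. Generic magnitudes with prescribed independent signs give such a state. On a small neighborhood, all these signs and the order of the variances are fixed. There the summary determines every $Pg_i$.

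Writing $\mu_i$ for the row means,

$$H(G)=\sum_i\operatorname{sign}(g_i)\odot Pg_i+\sum_i\mu_i\operatorname{sign}(g_i).$$

If $\mu_{k+1},\dots,\mu_h$ are held fixed, this determines the other means. Hence $R$ is injective on an open subset of an affine space of dimension $h(D-1)+k$. Invariance of domain gives $M\ge h(D-1)+k$. □

## B Upper Bounds by Row Selection

### B.1 Two lemmas

**Lemma B.1 (Randomized comparisons).** Let $\mathcal F$ be a class of $[0,1]$-valued functions containing zero, and let $\psi$ be continuous on $[0,1]$ with $\psi'\ge c$ on $(0,1)$. Let $\mathcal C$ be a set class of VC dimension at most $V\ge1$. Suppose that each $f\in\mathcal F$ has a random set $E_f\in\mathcal C$ with

$$|\Pr(g\in E_f)-\psi(f(g))|\le\alpha\quad\text{for all }g.$$

Then every state has a multiset of $n$ rows with error at most $C(\alpha+\sqrt{V/n})$ on $\mathcal F$.

*Proof.* Draw rows $X_1,\dots,X_n$ independently and uniformly, together with independent uniform signs $\sigma_i$. Write $\mathfrak R(\mathcal A)=\mathbb E\sup_{f\in\mathcal A}n^{-1}\sum_i\sigma_if(X_i)$. We use three standard facts (Ledoux & Talagrand, 1991; Vershynin, 2018, Section 8.3).

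- The expected uniform sampling error of a class containing zero is at most $4\mathfrak R$.
- Composition with a fixed $L$-Lipschitz function multiplies $\mathfrak R$ by at most $L$.
- Indicators of a class of VC dimension at most $V$ have $\mathfrak R\le C\sqrt{V/n}$.

Taking mixtures does not increase $\mathfrak R$, so $\mathfrak R(\psi\circ\mathcal F)\le\alpha+C\sqrt{V/n}$. Apply the second fact to $\psi^{-1}$ and then the first. Some sample has error at most the expectation. □

**Lemma B.2 (Nested square roots).** For each input $g$ and $1\le t\le s+1$, let $Q_t$ be a polynomial in $\theta\in\mathbb R^p$ and $w_1,\dots,w_{t-1}$. Suppose it has degree at most $\Delta\ge1$ in $\theta$ and at most two in the $w$ variables. For $t\le s$ put $w_t=\sqrt{Q_t}$, assumed positive. As $\theta$ varies, the sets $\{g:Q_{s+1}>0\}$ have VC dimension at most $Cp(s+\log(2\Delta))$.

*Proof.* Give each parameter weight one and give $w_t$ weight $t\Delta$. The weighted degree of $Q_t$ is at most $2t\Delta$, so replacing $w_t^2$ by $Q_t$ never increases weighted degree.

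A polynomial in $\theta,w_1,\dots,w_t$ therefore reduces to $A+Bw_t$, with $A,B$ free of $w_t$. Its sign is determined by the signs of $A$, $B$ and $A^2-B^2Q_t$. These have at most twice its weighted degree. Eliminating $w_s,\dots,w_1$ in turn, we find that $3^s$ polynomials in $\theta$, of degree at most $K=2^{s+1}(s+1)\Delta$, determine the sign of $Q_{s+1}$.

By Warren's bound, in the form given by Goldberg & Jerrum (1995), $N\ge p$ polynomials of degree at most $K$ in $p$ variables have at most $(8eKN/p)^p$ sign vectors in $\{-,0,+\}^N$. Shattering $n\ge p$ inputs thus requires $2^{n/p}\le8eK3^sn/p$, which gives the claim. □

### B.2 Application to the three query classes

For a readout $v$, let $\mathbf c=U^\top(v_1X_1,\dots,v_DX_D)^\top$, where the $X_j$ are independent standard Cauchy variables. For each $z$, the variable $\mathbf c^\top z$ is distributed as $v^\top|Uz|$ times a standard Cauchy variable.

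**One layer.** Take independent standard Gaussians $Z\in\mathbb R^d$ and $Z_0\in\mathbb R$, independent of $\mathbf c$. Since $f=v^\top|Uy_1|/\sqrt{1+\|y_1\|^2}$,

$$\Pr\big(|\mathbf c^\top y_1|>|Z^\top y_1+Z_0|\big)=\psi(f),\qquad\psi(r)=\frac2\pi\,\mathbb E\arctan\frac r{|Z_0|}.$$

On $(0,1)$ we have $\psi'(r)\ge\frac2\pi\mathbb E[|Z_0|/(1+Z_0^2)]>0$. Each event compares the squares of two affine functions of $g$. Lemma B.2, with no square roots, bounds the VC dimension by $CD$. Lemma B.1 gives $CD/\delta^2$ rows.

**Arbitrary depth.** Now use

$$\Pr\big(|\mathbf c^\top z|>1\big)=\frac2\pi\arctan\big(v^\top|Uz|\big)\tag{B.1}$$

at $z=z_s$. By equation 2, the event is $(\mathbf c^\top u_s)^2-w_s^2>0$. Each $u_t$ is affine in $w_1,\dots,w_{t-1}$ and has degree at most $t$ in the weights and biases. Lemma B.2 applies with $p\le CsD^2$ and $\Delta=2s+2$. The VC dimension is at most $Cs^2D^2$, so $Cs^2D^2/\delta^2$ rows suffice.

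**Bounded amplification.** Fix $0<\alpha<1$ and put $k_t=\lceil5t^4\kappa^{2(s-t)}/\alpha^2\rceil$. Take independent $k_t\times d$ matrices $\Pi_t$ with independent $\mathcal N(0,1/k_t)$ entries. Starting from $\tilde y_1=y_1$, define

$$\tilde z_t=\frac{\tilde y_t}{\sqrt{1+\|\Pi_t\tilde y_t\|^2}},\qquad\tilde y_{t+1}=A_{t+1}\tilde z_t+b_{t+1}.$$

Conditional on $\tilde y_t$, we have $\|\Pi_t\tilde y_t\|^2=\chi\|\tilde y_t\|^2$, where $k_t\chi$ is chi-squared with $k_t$ degrees of freedom. Hence

$$\|\tilde z_t-\nu(\tilde y_t)\|\le|\chi^{-1}-1|,\qquad\mathbb E(\chi^{-1}-1)^2=\frac{2k_t+8}{(k_t-2)(k_t-4)}\le\frac C{k_t}.$$

The map $\nu$ is 1-Lipschitz. For every row, it follows that

$$\mathbb E\|\tilde z_s-z_s\|\le C\sum_t\kappa^{s-t}k_t^{-1/2}\le C\alpha.$$

The right side of equation B.1 is 1-Lipschitz in $z$. Thus $\Pr(|\mathbf c^\top\tilde z_s|>1)$ is within $C\alpha$ of $\frac2\pi\arctan f$.

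The sketched recursion satisfies equation 2 with $\|\Pi_tu_t\|^2$ in place of $\|u_t\|^2$. The vector $\Pi_tu_t$ is a linear function of $(g,w_0,\dots,w_{t-1})$. Take the coefficients of these functions, and those of $\mathbf c^\top u_s$, as free parameters. Since $\kappa\ge2$, their number is

$$D+s+\sum_tk_t(D+t)\le CD\Lambda^2/\alpha^2.$$

Lemma B.2 with $\Delta=2$ bounds the VC dimension by $CsD\Lambda^2/\alpha^2$. Taking $\alpha=c\delta$ in Lemma B.1 gives $CsD\Lambda^2/\delta^4$ rows.

A binary row occupies $D$ bits, and the whole state occupies $hD$ bits. This proves all upper bounds in Theorems 4.2 and 4.3. □

## C Lower Bounds for Arbitrary Encodings

Call a finite set $X$ *addressable with margin $\gamma\le1$* at $(s,\kappa)$ if some level $\theta\in[0,1]$ has the following property. For every $\sigma:X\to\{\pm1\}$, a $\kappa$-bounded recursion of depth $s$, using at most $d-1$ hidden coordinates, has $z_s(x)=o(x)e_1$ and

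$$\sigma(x)(|o(x)|-\theta)\ge\gamma\qquad(x\in X).$$

### C.1 From addresses to bits

**Lemma C.1 (Payload bound).** Let $\kappa\ge2$ and $D\ge D_0$. Suppose that $X\subset\{0,1\}^{\lfloor D/2\rfloor}$ is nonempty and addressable with margin $\gamma$. There is an absolute $c_1>0$ such that, for $D^{-1/2}\le\delta\le c_1\gamma$,

$$\operatorname{bits}_{s,\kappa}(h,D,\delta)\ge cD\min\{h,\gamma^2|X|/\delta^2\}.$$

*Proof.* **Step 1: a family of states.** Take $c_1\le1/2$. Let $T$ be the largest power of two not exceeding $\min\{h,(c_1\gamma/\delta)^2\}$, so that $T\le D/4$. Choose $X'\subset X$ of size $\min\{|X|,\lfloor h/T\rfloor\}$, and put $h'=T|X'|$. Then

$$h\ge h'\ge\tfrac12\min\{h,(c_1\gamma/\delta)^2|X|\}.$$

Let $\Omega$ be a $T\times T$ Hadamard matrix, $p=\lfloor D/4\rfloor$ and $N=h'p$. For $Y\in\{\pm1\}^{X'\times[T]\times[p]}$, form the $h'$ rows $(x,\Omega_{t,\cdot},Y_{x,t,\cdot})$. Store signs as bits and pad each row with zeros. Repeat these rows $\lfloor h/h'\rfloor$ times and fill the state with zero rows.

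Suppose that $Y$ and $Y'$ receive the same summary. Their query values differ by at most $2\delta$. The repeated rows occupy at least half of the state, so the sums of any query over the $h'$ basic rows differ by at most $4\delta h'$. The same holds for pointwise limits of queries.

**Step 2: select rows.** Fix $\ell\in[T]$, $j\in[p]$ and a sign $b$. Say that a row *passes* if $\Omega_{t\ell}=b$ and its $j$th payload sign is $+1$. Let

$$\Delta_x^b=\frac12\sum_{t:\,\Omega_{t\ell}=b}(Y-Y')_{x,t,j}$$

be the difference between the numbers of passing rows with address $x$.

The number of violated conditions is an affine function of the row. Take an addressing recursion, and put $K$ times this number in an unused coordinate of $y_1$. Passing rows are unaffected. On all other rows, $z_1$ tends to the same unit vector as $K\to\infty$, so the query tends to a common value $f_*\in[0,1]$. Therefore

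$$\Big|\sum_x(|o(x)|-f_*)\Delta_x^b\Big|\le4\delta h'.$$

Next use only the violation coordinate, placed along $e_1$, with $y_{t+1}=2z_t$. This query is zero on passing rows and tends to a common value of at least $1/2$ on the others. Hence $|\sum_x\Delta_x^b|\le8\delta h'$. Choosing $\sigma(x)$ to be the sign of $\Delta_x^b$ and using $|f_*-\theta|\le1$ gives

$$\gamma\sum_x|\Delta_x^b|\le\sum_x(|o(x)|-\theta)\Delta_x^b\le12\delta h'.$$

Let $O$ be the orthogonal map of $\mathbb R^N$ that applies $\Omega^\top/\sqrt T$ in the index $t$. The $(x,\ell,j)$ entry of $O(Y-Y')$ is $2(\Delta_x^+-\Delta_x^-)/\sqrt T$. Summing over $\ell$ and $j$,

$$\|O(Y-Y')\|_1\le\frac{48\delta\sqrt T}{\gamma}N\le\beta N,\qquad\beta=48c_1.$$

**Step 3: count a fiber.** Fix $Y$. For each $Y'$ with the same summary, round $O(Y-Y')$ coordinatewise toward zero. The result is an integer vector of $\ell_1$ norm at most $\beta N$. There are at most $\binom{2N+\lfloor\beta N\rfloor}{\lfloor\beta N\rfloor}$ such vectors.

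The squared rounding error is at most $\beta N$. Two sign arrays with the same rounded vector thus have squared distance at most $4\beta N$, and so differ in at most $\beta N$ entries. The fiber therefore has size at most

$$\binom{2N+\lfloor\beta N\rfloor}{\lfloor\beta N\rfloor}\sum_{i\le\beta N}\binom Ni\le2^{N/2},$$

provided $c_1$ is small enough. There are at least $2^{N/2}$ distinct summaries. □

### C.2 Addresses from one quadratic form

**Lemma C.2 (Amplified addresses).** For $D\ge D_0$, $s\ge1$ and $2\le\kappa<\infty$, some subset of $\{0,1\}^{\lfloor D/2\rfloor}$ of size at least $cD\min\{\Lambda^2,D\}$ is addressable with an absolute positive margin.

*Proof.* For $s=1$, use the standard basis vectors and map each to $y_1=e_1$ or $y_1=0$.

For $s\ge2$, put $k=\lfloor\min\{D/4,\Lambda^2\}\rfloor$. A random $k\times k$ sign matrix has expected norm $O(\sqrt k)$ (Vershynin, 2018, Section 4.4). Hence more than half of all sign matrices have norm at most $C_0\sqrt k$, for an absolute $C_0\ge1$. By the Sauer–Shelah lemma, these matrices realize all sign patterns on some fixed set of at least $k^2/2$ entries.

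Take $\lfloor D/(4k)\rfloor$ disjoint groups of $k+k$ coordinates. In each group, represent a selected entry by $x=e_j+e_{j'}$, with one index in each half. This gives at least $Dk/16$ addresses. For any $\sigma$, there is a symmetric matrix $Q$ with zero diagonal, $Q_{jj'}=\sigma(x)$ and $\|Q\|\le C_0\sqrt k$.

Put $\eta=1/(C_0\sqrt k)$, $B=[(I-\eta Q)/2]^{1/2}$ and $y_1=(1,Bx)$. The first coordinate of $z_1$ is $(3-\eta\sigma(x))^{-1/2}$. Subtracting $(3+\eta)^{-1/2}$ gives a number $\tau$, which is zero for $\sigma(x)=-1$ and at least $\eta/8$ for $\sigma(x)=1$.

Set $y_2=\kappa\tau e_1$ and then $y_{t+1}=\kappa z_t$. Negative addresses have output zero. For positive addresses,

$$\frac1{o^2}=\frac1{\Lambda^2\tau^2}+\sum_{j=0}^{s-2}\kappa^{-2j}\le64C_0^2+2.\qquad\square$$

### C.3 Addresses from a deep stack

**Lemma C.3 (Deep addresses).** There is an absolute $c_2\in(0,1/8]$ with the following property. Let $k,m$ be positive integers with $m\le c_2s$, and let $40\le\kappa<\infty$ satisfy $\kappa^s\ge k^8$. Consider the $k^2m^2$ points

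$$(x,e_i,e_\ell)\in\{0,1\}^{2k+2m},\qquad x=(e_j,e_{j'})\in\mathbb R^{2k},\quad i,\ell\in[m].$$

For any signs on these points, a $\kappa$-bounded recursion of depth $s$ on $2k+3$ hidden coordinates has $z_s=oe_1$, with $o\ge0.65$ on positive points and $|o|\le0.55$ on negative points. Its first map factors through a linear map to $\mathbb R^{2k+3}$ that does not depend on the signs.

*Proof.* Put $N=30m$, $J=s-m-N-2$ and $\eta=\kappa^{-J/2}$. For small $c_2$ we have $J\ge s/2$.

**Step 1: store $m$ signs in an orbit.** Let

$$\varphi(\tau)=\frac{35}4-\frac{10}{\sqrt{1+\tau^2}},\qquad \mathcal I=[1/4,3/4].$$

The function $\varphi$ is even, fixes $3/4$, and satisfies $\varphi(1/4)<-3/4$. Hence both $\varphi(\mathcal I)$ and $\varphi(-\mathcal I)$ contain $\mathcal I\cup-\mathcal I$. Direct differentiation gives

$$\lambda:=\varphi'(3/4)=3.84,\qquad|\varphi'|\le4,\qquad|\varphi''|\le10,\qquad\varphi'\ge9/4\ \text{ on }\mathcal I.$$

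Fix $(x,i)$, and let $\sigma_1,\dots,\sigma_m$ be its signs as $\ell$ varies. By taking successive preimages, choose an orbit $\tau_{n+1}=\varphi(\tau_n)$ with $\tau_0,\dots,\tau_N\in\mathcal I$ and $\tau_{N+\ell}\in\sigma_\ell\mathcal I$.

Put $\xi=\xi(x,i)=\tau_0-3/4$. Expansion on $\mathcal I$ gives $|\xi|\le\frac12(4/9)^N$. The deviations $\xi_n=\tau_n-3/4$ satisfy $|\xi_n|\le4^n|\xi|$ and $|\xi_{n+1}-\lambda\xi_n|\le5\xi_n^2$. Summing these errors shows that, for $\ell\le m$,

$$|\tau_\ell-3/4-\lambda^\ell\xi|\le16^m\xi^2,\qquad4^N16^m\xi^2\le\tfrac14\big[16(64/81)^{30}\big]^m\le\tfrac1{200}.\tag{C.1}$$

It remains to compute $\lambda^\ell\xi(x,i)$ accurately and then apply $\varphi$ a total of $N$ times.

**Step 2: solve for a lookup table.** Let $r=1/(4k)$. For $i,t\in[m]$ and $\theta\in[-r,r]^m$, define

$$\hat w_{it}(\theta_t)=\sqrt{625^i+625^t(1+\theta_t)},\qquad E_i(\theta)=5^i\sum_{t=1}^m125^{-t}\big[\hat w_{it}(\theta_t)-\hat w_{it}(0)\big].$$

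Then $E(0)=0$ and

$$\frac{\partial E_i}{\partial\theta_t}=\frac1{2\sqrt{25^{i-t}+25^{t-i}(1+\theta_t)}}.$$

The diagonal derivative is at least $1/3$. The others sum to at most $1/8+1/(4\sqrt3)<0.27$. Thus $\pm E_i\ge r/20$ on the face $\theta_i=\pm r$. By the Poincaré–Miranda theorem, the image of $E$ contains $[-r/20,r/20]^m$. With $\rho=5^{-m}r/20$, we can therefore choose $\theta(x)$ such that

$$E_i(\theta(x))=5^i\rho\,\xi(x,i)\qquad(i\in[m]).$$

Let $Q_t$ be the symmetric $2k\times2k$ matrix whose diagonal blocks are zero and whose upper off-diagonal block has entries $\theta_t(e_j,e_{j'})$. Then $\|Q_t\|\le kr=1/4$. Put $S_0=0$ and $S_t=625^t(I+Q_t)/2$. We have

$$\tfrac13\,625^tI\preceq S_t-S_{t-1}\preceq\tfrac58\,625^tI.$$

The matrices $B_t=(S_t-S_{t-1})^{1/2}$ consequently satisfy

$$\|B_{t+1}B_t^{-1}\|\le35,\qquad\sum_{n\le t}\|B_nx\|^2=625^t(1+\theta_t(x)).$$

**Step 3: perform the lookup.** In equation 2, start with

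$$u_1=\big(B_1x,\ \sqrt{625^i-1},\ a_1,\ p\big),\qquad a_1=-\eta\sum_{t=1}^m125^{-t}\hat w_{it}(0),\quad p=\eta\rho\lambda^{-\ell}.$$

The last three entries are linear in $(e_i,e_\ell)$ and independent of the signs. This gives the asserted factorization. For $1\le t\le m$, set

$$u_{t+1}=(B_{t+1}x,\ 0,\ a_{t+1},\ p),\qquad a_{t+1}=a_t+\eta125^{-t}w_t,$$

where $B_{m+1}=0$. These updates have matrices of norm at most $35$ and biases of norm at most one.

Since $\|u_1\|\le C^m$, the recursion gives $w_t\le C^m$ for $t\le m$. It follows that $|a_t|\le\eta C^m$. By Step 2,

$$0\le w_t^2-\hat w_{it}(\theta_t(x))^2=\sum_{n\le t}(a_n^2+p^2)\le C^m\eta^2.$$

Both square roots are at least one, so their difference obeys the same bound. Thus $|a_{m+1}-\eta\rho\xi|\le C^m\eta^3$. The ratio $q=a_{m+1}/p$ satisfies

$$|q-\lambda^\ell\xi|\le C^mk\eta^2.$$

**Step 4: divide.** For the next $J$ layers, multiply $u_t$ by $\kappa$ and use zero bias. Put $\Gamma^2=\sum_{n=0}^J\kappa^{-2n}\le2$. At layer $m+1+J$, the normalized accumulator, multiplied by $\Gamma$, equals

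$$\zeta=\frac q{\sqrt{1+q^2+\omega}},\qquad\omega=\frac{w_m^2}{\Gamma^2\kappa^{2J}p^2}\le C^mk^2\eta^2.$$

For fixed $\omega$, this expression is 1-Lipschitz in $q$. For $|q|\le1$, it differs from $q$ by at most $q^2+\omega$. Comparing with its value at $\lambda^\ell\xi$ gives

$$|\zeta-\lambda^\ell\xi|\le16^m\xi^2+C^mk^2\kappa^{-J}.\tag{C.2}$$

**Step 5: extract the sign.** If $y=(\sqrt3,2\tau)$, the first coordinate of $\nu(y)$ is $(\sqrt3/2)(1+\tau^2)^{-1/2}$. An affine map with matrix norm $40/\sqrt3$ and bias norm below $18$ therefore sends $\nu(y)$ to $(\sqrt3,2\varphi(\tau))$.

Start from $\tilde\tau_0=3/4+\zeta$ and put $\tilde\tau_{n+1}=\varphi(\tilde\tau_n)$. Use $N$ layers with inputs $(\sqrt3,2\tilde\tau_n)$ for $0\le n<N$. Give the last layer the input $(\tilde\tau_N+3/4)e_1$. All these affine maps are 40-bounded, and the total depth is $m+1+J+N+1=s$.

By equations C.1 and C.2,

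$$|\tilde\tau_N-\tau_{N+\ell}|\le4^N|\tilde\tau_0-\tau_\ell|\le\frac1{100}+4^{30m}C^mk^2\kappa^{-J}.$$

Since $\kappa^J\ge\kappa^{s/2}\ge k^240^{s/4}$, this is at most $1/8$ when $c_2$ is small enough. The last input is thus at least $7/8$ for a positive sign, and at most $5/8$ in magnitude for a negative sign. Finally, $\nu(7/8)>0.65$ and $\nu(5/8)<0.55$. □

### C.4 Proof of the lower bounds in Theorems 4.2 and 4.3

Lemmas C.1 and C.2 give the lower bound of Theorem 4.3 and the case $s=1$ of Theorem 4.2.

For $s\ge2$, it is enough to treat finite $\kappa\ge40$ with $\kappa^{s-1}\ge D^8$, since enlarging the query class cannot reduce the summary size. If $s<1/c_2$, Lemma C.2 supplies $cD^2$ addresses, which is of order $s^2D^2$.

Otherwise apply Lemma C.3 with $k=\lfloor D/8\rfloor$ and $m=\lfloor c_2s\rfloor$. Because $s\le D$, the addresses fit in $\lfloor D/2\rfloor$ coordinates. For $D\ge D_0$ we also have $2k+3\le d-1$. This gives $cs^2D^2$ addresses with margin $1/20$ at level $0.6$. Lemma C.1 completes the proof. □

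## D Continuous Summaries

*Proof of Theorem 4.4.* For the upper bound, keep the first $\lfloor M/D\rfloor$ rows and estimate the query value of every other row by $1/2$.

For the lower bound, put $p=D-a$. We may assume $M<hp$.

**Step 1: find two states with the same summary.** Fix addresses $x_1,\dots,x_h\in\mathbb R^a$ as specified in Steps 2–4, padding with zeros where necessary. They depend only on $h$, $D$ and $s$. For $Y\in\mathbb R^{h\times p}$, let $G_Y$ have rows $(x_i,Y_i)$.

Evaluations of polynomials of degree at most $M$ at $hp$ distinct points form an $(M+1)$-dimensional subspace of $\mathbb R^{h\times p}$. Its nonzero members have at most $M$ zero entries. The Borsuk–Ulam theorem, applied to the unit sphere of this subspace, gives a nonzero member $Y$ with $R(G_Y)=R(G_{-Y})$.

At least $h-M/p$ rows of $Y$ are nonzero. Choose a linear form $L$ such that $b_i=L(Y_i)\ne0$ on all of them. We may scale $L$ by any positive factor. We will construct queries for which, simultaneously on these rows,

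$$f(x_i,Y_i)\to1,\qquad f(x_i,-Y_i)\to0.\tag{D.1}$$

The other rows agree in the two states. The query values of the states then differ by at least $1-M/(hp)$ in the limit. Any decoder errs by at least half of this amount.

**Step 2: one layer.** Take $x_i=e_i$. On a row $(x,u)$, let $y_1=K\big(L(u)+b^\top x\big)e_1$, where $b=(L(Y_i))_{i\le h}$. Its two values at address $i$ are $2Kb_ie_1$ and zero. Letting $K\to\infty$ proves equation D.1.

**Step 3: bounded depth.** Let $s_1$ be an absolute constant such that $\lfloor c_2(s-4)\rfloor\ge c_2s/2\ge1$ for $s\ge s_1$. For $2\le s<s_1$, put $k=\lceil\sqrt h\rceil$ and use distinct addresses $(e_j,e_{j'})\in\mathbb R^{2k}$.

Scale $L$ so that all $b_i$ are small. Let $Q$ be the symmetric matrix with entry $-6b_i+2b_i^2$ at the coordinate pair of address $i$, and zero elsewhere. Then $B=[(I+Q)/2]^{1/2}$ exists. With $y_1=(1,L(u),Bx)$, both rows at address $i$ satisfy

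$$1+\|y_1\|^2=3(1-b_i)^2.$$

The first two coordinates of $z_1$ sum to $(1\pm b_i)/[\sqrt3(1-b_i)]$. For $b_i\ne0$, this equals $1/\sqrt3$ exactly when the sign is negative. Let $y_2$ be $Ke_1$ times the difference between this sum and $1/\sqrt3$, and then set $y_{t+1}=Kz_t$. Letting $K\to\infty$ proves equation D.1.

**Step 4: large depth.** For $s\ge s_1$, put $m=\lfloor c_2(s-4)\rfloor$ and $k=\lceil\sqrt h/m\rceil$. Apply Lemma C.3 at depth $s-4$, with a sufficiently large fixed $\kappa$. Its factorization supplies $h$ addresses in $\mathbb R^{2k+3}$. Assign the sign of $b_i$ to address $i$ whenever $b_i\ne0$.

Carry $L(u)$ through these layers in one extra coordinate, with weight one. For sufficiently small $L$, continuity shows that $\alpha=o-0.6$ still has the sign of $b_i$. The extra coordinate $\beta$ is a positive multiple of $L(u)$. Thus $\alpha\beta>0$ on $(x_i,Y_i)$ and $\alpha\beta<0$ on $(x_i,-Y_i)$.

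Four more layers read this sign, using $\nu(Ky)\to y/\|y\|$ for $y\ne0$.

1. The input $K_1(\alpha,\beta)$ gives, in the limit, a unit vector $(\alpha',\beta')$.
2. The input $K_2(\alpha'+\beta',1)$ gives second coordinate $q=(2+2\alpha'\beta')^{-1/2}$.
3. The input $K_3(2^{-1/2}-q)e_1$ gives $\operatorname{sign}(\alpha\beta)e_1$.
4. The input $K_4(1+\operatorname{sign}(\alpha\beta))e_1$ gives $e_1$ or zero.

Send $K_1,K_2,K_3,K_4$ to infinity in this order. There are finitely many rows, so equation D.1 follows.

Steps 3 and 4 use at most $2k+4$ address coordinates and at most $2k+4$ hidden coordinates. In both cases $2k+4\le a\le d$, once the constant in the definition of $a$ is large enough. This proves the lower bound. If $D\to\infty$ and $h=o(V_s)$, then $a/D\to0$, and the limiting curve follows. □
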